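# Line search along predetermined feasible directions: superpolynomial lower bounds for random and greedy orders, and a barrier remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized feasible directions search (RFDS) of Beck and Hallak minimizes a smooth-minus-convex function under linear constraints by line searches along a fixed finite set of directions. We show that a small direction set does not make the method efficient. We construct linear programs of size polynomial in $N$ whose smallest admissible direction set also has polynomial size. With this set and uniformly random order, RFDS closes at most a $2^{-N}$ fraction of the optimality gap in $2^{N/2}$ cycles, with probability at least $1-2^{-N}$. A second family gives the same bound for greedy selection.

We then show that the same directions suffice when a logarithmic barrier replaces the quadratic regularizer. Suppose that the feasible set is a polytope with $m$ inequalities, the starting point is interior, and the smooth part has a Lipschitz gradient. For any admissible direction set and any order, the new method finds an $\varepsilon$-stationary point in $O(m^5\varepsilon^{-2})$ cycles. For linear objectives, $O(m^4\log(m/\varepsilon))$ cycles suffice. The hidden constants depend only on bounds for the curvature and the initial gap, and on the centrality of the starting point.

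*Keywords:* Feasible directions; Edge directions; Lower bounds; Barrier methods; Nonconvex optimization

## 1. Introduction

### 1.1. Problem formulation

We consider the problem

$$\min\{f(x):=h(x)-g(x): x\in C\},\qquad C:=\{x\in\mathbb R^n: Ax\le b\}, \tag{P}$$

where $A\in\mathbb R^{m\times n}$ has nonzero rows $a_i^T$, under the following standing assumptions:

1. $C$ is bounded and has a nonempty interior;
2. $h:\mathbb R^n\to\mathbb R$ is continuously differentiable, and $\nabla h$ is $L$-Lipschitz on $C$;
3. $g:\mathbb R^n\to\mathbb R$ is convex.

The optimal value is denoted by $\bar f$. We measure stationarity by

$$\mathcal G(x):=\max_{y\in C}\{-f'(x;y-x)\}.$$

A point is *stationary* if $\mathcal G(x)=0$ and *$\varepsilon$-stationary* if $\mathcal G(x)\le\varepsilon$. For convex $f$ we have $f(x)-\bar f\le\mathcal G(x)$.

The RFDS method of Beck and Hallak [3] fixes a *complete* set of $s$ directions, meaning one that contains generators of every cone of feasible directions. It then cycles through regularized line searches along them. Its accumulation points are stationary, and a proxy for stationarity, the sum of the squared stepsizes, has an $O(s/k)$ rate in expectation. The method is therefore proposed for problems with a tractable complete set [3, Remark 3.4].

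We ask whether a small complete set really yields an efficient method, with progress measured by $\mathcal G$ or by $f-\bar f$. The answer has two parts.

- **For RFDS it does not, even in linear programming** (Theorems 3.1 and 3.2). There are instances whose encoding length and smallest complete set are polynomial in $N$, and on which $2^{N/2}$ cycles in uniformly random order make essentially no progress, with high probability. The same holds for greedy selection on a second family.
- **With a barrier it does, for every complete set and every order** (Theorem 5.1). From an interior starting point, the number of cycles is polynomial in $m$ and independent of $s$. No Hoffman constant or angle between constraints enters the bound. The reason is that edge directions are well spread in the local norm of the barrier at every interior point (Theorem 4.1).

**Literature.** Positive spanning sets were applied to (P) in [2], and predetermined complete sets were introduced in [3]. Greenstein and Hallak [8] treat general convex sets with greedy selection, rebuilding the directions at each iterate. They obtain rates for the proxy, and approximate stationarity under curvature assumptions on the boundary. In generating set search [12], the estimates depend on the conditioning of the generators.

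Bounds free of condition numbers are known when the direction set contains all *circuits* of $A$, that is, the directions $d\neq0$ for which $Ad$ has minimal support. For a linear objective, the best exact line search along a circuit closes at least a $1/n$ fraction of the gap; see [6]. Natura [13] proved that circuit walks of strongly polynomial length exist. A complete set need only contain the edge directions, and our lower bounds show that this difference matters.

The lower bounds for simplex and active-set methods [1,7,10,11] concern walks along the edges of a polytope. They do not apply to RFDS, which may use the direction of any edge at any point. From this literature, especially Friedmann, Hansen and Zwick [7], we borrow the idea of simulating a binary counter whose digits are delayed by long chains of moves. Section 5 follows standard barrier arguments [9,14]. The averaging over objectives in Theorem 4.1 is in the spirit of shadow-vertex analyses [4,5].

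**Notation.** We write $[l]=\{1,\dots,l\}$, $e_i$ for a coordinate vector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean norm. The encoding length of a polyhedron refers to its inequality description.

## 2. Mathematical preliminaries: complete sets, edges and the RFDS method

Let $D_x$ be the cone of feasible directions of $C$ at $x$. Let $E_C$ be the set of unit vectors, of both signs, that are parallel to an edge of $C$.

**Definition 2.1** *(Complete set [3]).* A finite set $V$ of unit vectors is **complete** if $V\cap D_x$ positively spans $D_x$ for every $x\in C$.

**Lemma 2.1.** *A finite set $V$ of unit vectors is complete if and only if $E_C\subseteq V$.*

**Proof.** At a vertex $v$, the extreme rays of $D_v$ are given by the edges leaving $v$, and every positive spanning set must contain them. This proves necessity. Conversely, let $x$ lie in the relative interior of a face $F$, and let $v$ be a vertex of $F$. Then $D_x=D_v+\operatorname{span}(F-v)$, and both summands are positively spanned by members of $E_C$. □

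Given $\gamma>0$ and $r\in(0,\infty]$, the *line search* from $y$ along $v$ returns $y+tv$, where

$$t\in\operatorname{argmin}\Big\{f(y+tv)+\frac\gamma2t^2:\ t\in[0,r],\ y+tv\in C\Big\}. \tag{2.1}$$

A *cycle* of RFDS applies (2.1) successively to all the directions of $V$, in an order whose first entry is uniformly random. By *random order* we mean that the cycles use independent, uniformly random permutations. A cycle of the *greedy variant* runs all the line searches from the same point and moves to the result with the smallest value of $f$. In both cases $x^k$ denotes the point after $k$ cycles.

## 3. Lower bounds for the RFDS method

We first build a polyhedron on which line searches act as the transitions of a finite register. We then show how to add prescribed edge directions to a polytope, and use them to couple many registers into a counter.

### 3.1. A polyhedral register

Fix integers $\beta\ge6$ and $M\in[\beta]$. Put $\kappa=\beta+2$ and $w=2\kappa$, and note that

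$$\kappa^l\le 8\beta^l\qquad(0\le l\le M), \tag{3.1}$$

because $(1+2/\beta)^\beta<8$.

The register has *nodes* arranged in levels $0,\dots,M$. Each level $l<M$ has $w$ nodes $(l,a)$, $a\in[w]$. Level $M$ has one node, the *top*. We write $|p|$ for the level of a node $p$. Define vectors $y^p$, with one coordinate per node, by

$$y^p=e_p+\frac12\sum_{|q|=|p|-1}y^q,$$

where the sum is empty at level $0$. By induction,

$$y^q_p=\begin{cases}1,&q=p,\\ 0,&q\ne p,\ |q|\le|p|,\\ \tfrac12\kappa^{|q|-|p|-1},&|q|>|p|.\end{cases} \tag{3.2}$$

Append a height coordinate $\eta$, set $z^p=(y^p,\beta^{|p|})$, and define

$$G_M=\operatorname{conv}\{z^p: p\text{ a node}\}+\{(y,\eta):y\ge0,\ \eta\le0\}.$$

Call a nonnegative sequence $\alpha_0,\dots,\alpha_M$ *fast* if $\alpha_{l+1}\ge\kappa\alpha_l$ for all $l<M$. For any $\zeta\ge0$, the sequence

$$\alpha_l(\zeta):=\min_{|p|=l}\zeta^Ty^p$$

is fast. The slopes

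$$\rho_l=\frac{\alpha_l-\alpha_{l-1}}{\beta^l-\beta^{l-1}}$$

of a fast sequence are nonnegative. They satisfy $\rho_{l+1}\ge(1+1/\beta)\rho_l$, because $\alpha_{l+1}-\alpha_l\ge(\beta+1)\alpha_l$. The increments of $\alpha_l-\lambda\beta^l$ have the signs of $\rho_l-\lambda$. Consequently,

$$\text{for }\lambda>0,\quad \alpha_l-\lambda\beta^l\text{ is minimized at one level or at two consecutive levels.} \tag{3.3}$$

**Lemma 3.1.** *The polyhedron $G_M$ has the following properties.*

*(a) Its vertices are the points $z^p$.*

*(b) Each bounded edge joins nodes of equal or consecutive levels. Each unbounded edge is parallel to a coordinate axis.*

*(c) It is described by $O(wM^2)$ inequalities, of encoding length polynomial in $\beta$.*

**Proof.** (a) Given $p$ of level $l$, let $\zeta=\mathbf 1-\frac12e_p$. Then $p$ is the only node attaining $\alpha_l(\zeta)$, and the slopes are positive and strictly increasing. Choose $\lambda\in(\rho_l,\rho_{l+1})$, where $\rho_0=0$ and $\rho_{M+1}=\infty$. Then $z^p$ is the unique minimizer of $\zeta^Ty-\lambda\eta$ on $G_M$.

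(b) A bounded edge is the set of minimizers of $\zeta^Ty-\lambda\eta$ for some $\zeta>0$ and $\lambda>0$, so (3.3) applies. An unbounded edge follows an extreme ray of the recession cone.

(c) The valid inequalities not involving $\eta$ are implied by those of the form $\zeta^Ty\ge\alpha_0(\zeta)$ with $\zeta\ge0$. These in turn follow from $y\ge0$ and $\sum_a y_{(0,a)}\ge1$, which therefore describe the projection of $G_M$ onto the $y$-space.

Every other valid inequality can be written as $\eta\le\theta+\zeta^Ty$ with $\zeta\ge0$. Let $\mathcal X$ consist of the vectors $e_p$ and the indicator vectors of the levels. If $\zeta=\sum_{\chi\in\mathcal X}\xi_\chi\chi$ with $\xi\ge0$, then

$$\alpha_l(\zeta)\ge\sum_\chi\xi_\chi\alpha_l(\chi).$$

Equality holds for all $l$ if each level indicator receives the smallest entry of $\zeta$ on that level. Hence these valid inequalities are exactly those obtained from the pointed polyhedron

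$$\Big\{(\theta,\xi):\ \xi\ge0,\ \ \theta+\sum_\chi\xi_\chi\alpha_l(\chi)\ge\beta^l,\ \ l=0,\dots,M\Big\}.$$

For $y$ in the projection of $G_M$, the strongest of them comes from a vertex. By (3.3), at most two level constraints are tight at a vertex, and if there are two they are consecutive. Thus at most one $\xi_\chi$ is nonzero. There are therefore $O(M|\mathcal X|)$ vertices, each determined by at most two equations. □

A *transition* $p\to q$ is the vector $z^q-z^p$, and $p$ is its *source*. It is an *advance* if $|q|=|p|+1$, and a *reset* if $|q|=0<|p|$. The next lemma is the key property of the register.

**Lemma 3.2.** *An advance or a reset with source $p$ is not a feasible direction of $G_M$ at any vertex $z^u$ with $u\neq p$.*

**Proof.** Let $i=|p|$ and $l=|u|$. If $l\le i$, then $y_p=0$ at $z^u$, while the transition changes $y_p$ by $-\frac12$ or $-1$, by (3.2). So assume that $l>i$.

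The inequality

$$\eta\le\beta^l+\beta^M\sum_{|q|>l}y_q$$

is valid and is tight at $z^u$. An advance from $p$ increases its left-hand side and leaves its right-hand side unchanged. Hence the advance is infeasible.

For a reset, take $\zeta=e_p$ and let $\lambda$ be the slope $\rho_l$ of the sequence $\alpha(\zeta)$. The slopes are nondecreasing, and all nodes of level $l$ have the same coordinate $y_p$. Hence $z^u$ minimizes $y_p-\lambda\eta$ on $G_M$. By (3.1) and (3.2),

$$\lambda\le\frac{\kappa^{l-i-1}}{2(\beta-1)\beta^{l-1}}\le\frac{4}{(\beta-1)\beta^i}<\beta^{-i}.$$

The reset changes $y_p-\lambda\eta$ by $-1+\lambda(\beta^i-1)<0$, so it is infeasible. □

We give the register the linear *value* $\nu(y,\eta)=\eta-\mathbf 1^Ty/32$. It strictly decreases along every nonzero recession direction. At level $l$ we have $\mathbf 1^Ty^p=1+\kappa+\dots+\kappa^l\le16\beta^l$. Thus all nodes of level $l$ have the same value $\nu_l$, and

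$$\tfrac12\beta^l\le\nu_l\le\beta^l,\qquad \nu_{l+1}-\nu_l\ge2\beta^l. \tag{3.4}$$

### 3.2. Adding edge directions

**Lemma 3.3.** *Let $P\subseteq\mathbb R^n$ be a full-dimensional rational polytope. Let $u_1,\dots,u_K$ be nonzero rational vectors, none parallel to an edge of $P$. Then there is a full-dimensional rational polytope $Q\subseteq P\times\mathbb R^K_+$ such that*

*(a) $\{x:(x,0)\in Q\}=P$;*

*(b) a nonzero vector $(d,0)$ is parallel to an edge of $Q$ if and only if $d$ is parallel to an edge of $P$ or to some $u_i$;*

*(c) $|E_Q|$ and the encoding length of $Q$ are polynomial in $|E_P|$ and the encoding length of the data.*

**Proof.** We lift $P$, cut off $K$ vertices, and place a short segment in each of the removed pieces.

*Lifting.* Choose $\pi$ that is not orthogonal to any edge of $P$ or to any $u_i$. Translate $P$ so that $\pi^Tx$ is maximized at the vertex $0$, and scale $\pi$ so that $\pi^Tx>-1$ on $P$. The polytope

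$$Q_0=\{(x,\tau):x\in P,\ \tau\ge0,\ \mathbf 1^T\tau\le1+\pi^Tx\}$$

is combinatorially the product of $P$ and a simplex. Its edges are parallel to

$$(d,0),\qquad (d,(\pi^Td)e_i),\qquad (0,e_i),\qquad (0,e_j-e_i),$$

with $d\in E_P$. Only the first kind has a zero $\tau$-part.

*Cutting.* Let $d_1,\dots,d_H$ be the edge directions of $P$ at $0$, scaled so that $\pi^Td_l=-1$. No $d_l$ is parallel to $u_i$. Neither is any difference $d_l-d_{l'}$, since it is orthogonal to $\pi$. We can thus choose $\xi_i\perp u_i$ so that the numbers $\xi_i^Td_l$, $l\in[H]$, are distinct, nonzero, and lie in $(-1,1)$.

The function $\ell_i(x,\tau)=1-\tau_i+\xi_i^Tx$ vanishes at the vertex $(0,e_i)$ of $Q_0$ and increases along every edge leaving it. For small $\epsilon>0$, the sets $\Pi_i=Q_0\cap\{\ell_i\le\epsilon\}$ are disjoint pyramids that avoid $\{\tau=0\}$. The vertices of the base $F_i=Q_0\cap\{\ell_i=\epsilon\}$ have the pairwise distinct $\tau$-parts

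$$\Big(1-\frac{\epsilon}{1+\xi_i^Td_l}\Big)e_i,\qquad(1-\epsilon)e_i,\qquad(1-\epsilon)e_i+\epsilon e_j\quad(j\neq i).$$

Let $Q_1=Q_0\cap\{\ell_i\ge\epsilon,\ i\in[K]\}$.

*Placing the segments.* In the interior of $\Pi_i$, choose a segment $S_i$ parallel to $(u_i,0)$ whose $\tau$-part differs from all those just listed. Set

$$Q=\operatorname{conv}(Q_1\cup S_1\cup\dots\cup S_K).$$

Part (a) is immediate. It also shows that the edges of $P\times\{0\}$ are edges of $Q$. Each $S_i$ is an edge, being the set of minimizers of $\ell_i$ on $Q$.

A segment from $S_i$ to a point of $Q_0\cap\{\ell_i\ge\epsilon\}$ meets $F_i$. Hence $Q$ is the union of $Q_1$ and the polytopes $Q\cap\Pi_i=\operatorname{conv}(F_i\cup S_i)$. Every edge of $Q$ is therefore parallel to an edge of $Q_0$, or to a difference of two vertices of some $\operatorname{conv}(F_i\cup S_i)$. Among these differences, only the one along $S_i$ has a zero $\tau$-part. This proves (b) and the bound on $|E_Q|$.

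Each facet of $Q$ spans the same hyperplane as a facet of $Q_1$ or of some $\operatorname{conv}(F_i\cup S_i)$. A facet of the latter, other than $F_i$, is the convex hull of a face of $S_i$ and a face of $F_i$ of codimension at most two in $F_i$. So there are polynomially many facets. Finally, each choice above only has to avoid polynomially many hyperplanes and satisfy strict inequalities with data of polynomial length. It can thus be made with polynomial encoding length. □

### 3.3. Simulating a counter

For a large integer $N$, set

$$R=N^3,\qquad\beta=3N^4,\qquad M_j=3jR,\qquad\omega_j=\beta^{-jR}\qquad(j\in[N]).$$

On $G=G_{M_1}\times\dots\times G_{M_N}$ consider the linear objective

$$f_0(x_1,\dots,x_N)=-\sum_{j=1}^N\omega_j\nu(x_j).$$

A *state* is a vertex of $G$, that is, a choice of one node in every register. In the initial state $x^0$, every register is at the node $(0,1)$.

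Note that $\omega_j\beta^{M_j}=\beta^{2jR}$. By (3.4), if register $N$ has level at most $R+1$ in the state $x$, then

$$f_0(x^0)-f_0(x)\le3\beta^{2(N-1)R}\le2^{-N}\cdot\tfrac13\beta^{2NR}\le2^{-N}\big(f_0(x^0)-\min_Gf_0\big). \tag{3.5}$$

A *rule* is a vector $u$ with $f_0(u)<0$ that equals a transition in some registers and zero in the others. It is *available* at a state if each register involved is at the source of its transition. A single advance in one register is a rule, which we call *type (A)*.

**Lemma 3.4.** *Fix $\gamma>0$ and $r\in(0,\infty]$. Let $\mathcal U$ be a set of polynomially many rules that contains those of type (A). There is an instance of (P) with linear $f$, with encoding length and $|E_C|$ polynomial in $N$, that has the following properties.*

*(a) The states are identified with vertices of $C$, and the rules in $\mathcal U$ with directions in $E_C$. The values of the states and the optimal value are those of $f_0$, up to a common positive factor.*

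*(b) From a state, the line search (2.1) along an available rule in $\mathcal U$ executes that rule exactly.*

*(c) From a state, the line search returns $t=0$ along every rule in $\mathcal U$ that is infeasible for $G$, and along every direction of $E_C$ that does not come from $\mathcal U$.*

**Proof.** Let $P=G\cap\{f_0\le\phi\}$, where $\phi$ exceeds $f_0$ at all states. This is a polytope. Each new edge is the intersection of a two-dimensional face of $G$ with $\{f_0=\phi\}$. Such a face is parallel to the span of two edge directions, so $|E_P|$ is polynomial in $N$.

The function $f_0$ is constant on the new edges and on edges within a level. By Lemma 3.1 and (3.4), an edge direction of $P$ that decreases $f_0$ is either of type (A) or the negative of a recession direction of $G$. The latter is infeasible at every vertex of $G$.

Apply Lemma 3.3 to $P$ and to the members of $\mathcal U$ that are not yet edge directions. Identify the state $x$ with $(x,0)\in Q$. Set

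$$f(x,\tau)=f_0(x)+\Lambda\mathbf 1^T\tau,$$

with $\Lambda>0$ so large that $f$ increases along every edge direction of $Q$ whose $\tau$-part is nonnegative and nonzero. A direction with a negative $\tau$-entry is infeasible at a state. Since (2.1) returns $t=0$ along directions that do not decrease the linear function $f$, parts (a) and (c) follow.

An available rule $u$ leads to another vertex, so the maximal feasible step ends there. Let $C=\varrho Q$, with $\varrho>0$ so small that

$$\varrho\|u\|\le r\quad\text{and}\quad\gamma\varrho\|u\|^2\le-f_0(u)\qquad\text{for all }u\in\mathcal U.$$

The objective of (2.1) then decreases over the whole feasible segment, which proves (b). The numbers $\phi,\Lambda,\varrho$ can be taken of polynomial encoding length. □

**Theorem 3.1** *(Greedy selection).* *Fix $\gamma>0$ and $r\in(0,\infty]$. For every sufficiently large $N$ there are an instance of (P) with linear $f$ and a vertex $x^0$ with the following properties. The encoding length and $|E_C|$ are polynomial in $N$, and the greedy variant with $V=E_C$ satisfies*

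$$f(x^k)-\bar f\ge(1-2^{-N})(f(x^0)-\bar f) \tag{3.6}$$

*for all $k<2^{N-1}$.*

**Proof.** Besides the rules of type (A), take one rule $u_j$ for each $j\in[N]$. It sends register $j$ from $(0,1)$ to the top, and every register $i<j$ from the top to $(0,1)$. By (3.4), it decreases $f_0$ by at least

$$\tfrac12\beta^{2jR}-1-2\beta^{2(j-1)R}>1.$$

Consider a nonoptimal state in which each register is at $(0,1)$ or at the top. The rule $u_j$ is infeasible if register $j$ is at the top, where its height is maximal. By Lemma 3.2, it is also infeasible if a lower register is at $(0,1)$. So exactly one $u_j$ is feasible, and it is available.

Every feasible rule of type (A) decreases $f_0$ by at most $\omega_1\beta<1$. By Lemma 3.4, the greedy variant therefore counts in binary. Register $N$ first moves in cycle $2^{N-1}$, and (3.5) gives the claim. □

In random order, rules of type (A) are executed all the time, so the counter must keep undoing their effect.

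**Theorem 3.2** *(Random order).* *Fix $\gamma>0$ and $r\in(0,\infty]$. For every sufficiently large $N$ there are an instance of (P) with linear $f$ and a vertex $x^0$ with the following properties. The encoding length and $|E_C|$ are polynomial in $N$. With probability at least $1-2^{-N}$, RFDS with $V=E_C$ and random order satisfies (3.6) for all $k\le2^{N/2}$.*

**Proof.** For a node $p$ below the top and $a\in[w]$, let $p^a$ be the $a$-th node of the next level. If the next level is the last one, $p^a$ is the top for every $a$. Let $\mathcal U$ consist of the rules of type (A) and the following rules, for all $a\in[w]$.

- **(B)** For $i<j$: register $i$ advances $p\to p^a$, and register $j$ is reset $q\to(0,a)$, where $1\le|q|\le R$.
- **(C)** For $j\ge2$: register $j$ advances $p\to p^a$, where $M_j-R\le|p|<M_j$, and every register $i<j$ is reset from the top to $(0,a)$.

These vectors decrease $f_0$, by (3.4). In (B), the advance gains at least $2\omega_i$ and the reset loses at most $\omega_j\beta^R\le\omega_i$. In (C), the advance gains at least $2\beta^{(2j-1)R}$ and the resets lose at most $2\beta^{(2j-2)R}$.

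Take the instance of Lemma 3.4 and let $s=|E_C|$. By Lemma 3.2, a rule in $\mathcal U$ is feasible at a state only if it is available. Hence every line search either executes an available rule or does nothing.

A *group* consists of the $w$ rules of type (B) or (C) that differ only in $a$. They are distinct directions, since they lead from a common state to distinct vertices. There are at most $s$ groups.

*Step 1: failures.* A state is *critical* for register $j$ in either of two cases:

1. its level is in $[1,R]$, and some register $i<j$ is not at the top;
2. $j\ge2$, its level is in $[M_j-R,M_j-1]$, and all registers $i<j$ are at the top.

A rule *interrupts* $j$ if it is of type (B) and resets $j$, or of type (C) and advances $j$. At a critical state, an entire group of rules interrupting $j$ is available. At most $Nw$ other available rules advance $j$.

A *failure* of $j$ is a stretch of consecutive line searches, all started at states critical for $j$, during which $j$ advances $R$ times and is never interrupted.

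*Step 2: failures are unlikely.* Fix $j$, a state, and a position in the sequence of searched directions. Consider the run that starts from this state at this position. We do not condition on the directions preceding the position, and will later take a union bound over all states.

Let $W=\lfloor s/16\rfloor\ge s/32$. The next $W$ positions meet at most two cycles, say in $W_1$ and $W_2$ positions. Any prescribed $w/2$ directions all appear in them with probability at most

$$\sum_{i=0}^{w/2}\binom{w/2}{i}\Big(\frac{W_1}s\Big)^i\Big(\frac{W_2}s\Big)^{w/2-i}\le16^{-w/2}.$$

Let $\mathcal E$ be the event that at least half of some group appears in these positions. Then

$$\Pr(\mathcal E)\le s\,2^w16^{-w/2}=s\,2^{-w}.$$

Reveal the directions one at a time. Stop when the state is not critical for $j$, when $j$ is interrupted, when half of some group has appeared, or after $W$ searches.

Before stopping, the next direction is uniform on the set $S$ of directions not yet revealed in the current cycle. This set contains at least $w/2$ available rules that interrupt $j$. So the next search interrupts $j$ with probability at least $w/(2|S|)\ge w/(2s)$. It advances $j$ without interrupting it with probability at most $Nw/|S|$.

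It follows that $R$ uninterrupted advances occur by the stopping time with probability at most $\big(\frac{2N}{2N+1}\big)^R$. The process lasts for $W$ searches without interruption with probability at most $(1-\frac w{2s})^W$. Outside $\mathcal E$, a failure starting at the given position implies one of these two events. Its probability is therefore at most

$$s\,2^{-w}+e^{-R/(2N+1)}+e^{-w/64}\le e^{-N^2/4}$$

for large $N$.

There are $e^{O(N\log N)}$ states. A union bound over registers, states and positions shows that, with probability at least $1-2^{-N}$, the actual run has no failure within its first $2^N$ line searches. Assume this from now on, and consider only these searches.

*Step 3: counting.* We claim that if registers $1,\dots,j$ are all at level $0$, then at least $2^{j-1}$ rules are executed by the time they are next all at the top. This is clear for $j=1$.

Let $j\ge2$. Until the lower registers are first all at the top, register $j$ cannot pass level $R$. Otherwise its last climb from level $1$ to level $R+1$ would be a failure. By induction, this period contains at least $2^{j-2}$ executions.

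The lower registers can then leave the top only through a rule of type (C). Until registers $1,\dots,j$ are all at the top, such a rule must be one that advances $j$. One is indeed executed, since otherwise the climb of $j$ from level $M_j-R$ to the top would be a failure. It returns all lower registers to level $0$, and at least $2^{j-2}$ further executions are needed. This proves the claim.

Applying the claim to $j=N-1$ shows that register $N$ stays at level at most $R$ during the first $2^{N-2}$ line searches. For large $N$ we have $s\,2^{N/2}\le2^{N-2}$, and (3.5) completes the proof. □

**Remark 3.1** *(The proxy).* Theorem 3.2 is consistent with the rate in [3]. A step of length $t$ decreases $f$ by at least $\gamma t^2/2$. By (3.5), at the states visited above, the squared stepsizes over all directions sum to at most $2s\gamma^{-1}2^{-N}(f(x^0)-\bar f)$. The proxy is thus exponentially small on its natural scale while almost all of the gap remains.

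**Remark 3.2** *(Scope).* In terms of the input length $I$, the lower bounds have the form $2^{I^c}$ for a constant $c>0$. They do not hold for every order, since polynomially many well-chosen rules of type (A) solve these instances.

## 4. The barrier feasible directions search (BFDS) method

### 4.1. Edge directions in the local norm

For $x\in\operatorname{int}C$, let $\sigma_i(x)=b_i-a_i^Tx$ and define

$$B(x)=-\sum_{i=1}^m\log\sigma_i(x),\qquad\|d\|_x^2=\sum_{i=1}^m\Big(\frac{a_i^Td}{\sigma_i(x)}\Big)^2,\qquad\|c\|_x^*=\max_{\|d\|_x\le1}c^Td.$$

For $y\in C$, let $z(y)\ge0$ be the vector with entries $\sigma_i(y)/\sigma_i(x)$. Then $\|y-y'\|_x=\|z(y)-z(y')\|$. Moreover, $x\pm d\in C$ whenever $\|d\|_x\le1$.

**Theorem 4.1.** *For every $x\in\operatorname{int}C$ and every $c\in\mathbb R^n$ there is $v\in E_C$ such that*

$$c^Tv\le-\frac{\|c\|_x^*\,\|v\|_x}{\sqrt{160\,m^3}}.$$

**Proof.** We may assume that $\|c\|_x^*=1$. Put $u(y)=c^T(y-x)$ and $C'=C\cap\{|u|\le1\}$. There are points $y^\pm\in C'$ with $u(y^\pm)=\pm1$ and $z(y^\pm)\in[0,2]^m$. On the box $\Omega=[-8m,8m]\times[1,2]^m$ define

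$$\Psi(\lambda,\zeta)=\max_{y\in C'}\{\lambda u(y)-\zeta^Tz(y)\}.$$

Comparing a maximizer $y$ with $x$ and with $y^\pm$ gives

$$0\le z_i(y)\le10m,\qquad u(y)\ge\tfrac12\ \text{ if }\lambda=8m,\qquad u(y)\le-\tfrac12\ \text{ if }\lambda=-8m. \tag{4.1}$$

The function $\Psi$ is the support function of an affine copy of $C'$. It is convex and piecewise linear, and its gradient on the piece belonging to a vertex $y$ is $(u(y),-z(y))$.

Two pieces share a wall of codimension one exactly when their vertices are joined by an edge $e$ of $C'$. Let $v_e$ be the difference of these vertices. The jump of the gradient across the wall is a vector $J^e=(J^e_0,\dots,J^e_m)$ normal to the wall, and

$$(J_0^e)^2=(c^Tv_e)^2,\qquad\sum_{i=1}^m(J_i^e)^2=\|v_e\|_x^2.$$

Let $\vartheta_e$ be the $m$-dimensional volume of the part of the wall inside the interior of $\Omega$, divided by $\|J^e\|$. The projection of this part along the $i$-th axis has volume $\vartheta_e|J_i^e|$.

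On almost every line parallel to that axis, $\partial_i\Psi$ increases by $|J_i^e|$ at each wall crossed and is otherwise constant. By Fubini's theorem, $\sum_e\vartheta_e(J_i^e)^2$ equals the integral, over these lines, of the total increase of $\partial_i\Psi$ across $\Omega$.

For $i=0$, the increase is at least $1$ by (4.1), and the cross-section of $\Omega$ has volume $1$. For $i\ge1$, the increase is at most $10m$, and the cross-section has volume $16m$. Therefore

$$\sum_e\vartheta_e(c^Tv_e)^2\ge1,\qquad\sum_e\vartheta_e\|v_e\|_x^2\le160m^3.$$

Some edge of $C'$ thus satisfies $(c^Tv_e)^2\ge\|v_e\|_x^2/(160m^3)$. The function $u$ is not constant on this edge, so it is part of an edge of $C$. Normalizing $v_e$ and choosing its sign completes the proof. □

### 4.2. The BFDS method

Let $\Gamma\ge L\operatorname{diam}(C)^2/8$. For linear $f$ we take $\Gamma=0$. For $\mu>0$ set

$$F_\mu=f+\mu B,\qquad\delta(\mu)=\frac{\mu^2}{2560\,m^3(\Gamma+\mu)}.$$

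**Algorithm 1: Barrier Feasible Directions Search (BFDS).**

*Input:* a complete set $V$; $x^0\in\operatorname{int}C$; $\Gamma$; $\mu_0>0$ with $\mu_0\ge f(x^0)-\bar f$.

For stage $k=0,1,2,\dots$:

1. Set $\mu_k=2^{-k}\mu_0$ and $y\leftarrow x^k$.
2. Run a cycle. For each $v\in V$, in any order:
   - compute $t\in\operatorname{argmin}\{F_{\mu_k}(y+tv):t\ge0,\ y+tv\in\operatorname{int}C\}$;
   - if $F_{\mu_k}(y+tv)\le F_{\mu_k}(y)-\delta(\mu_k)$, move to $y\leftarrow y+tv$.
3. If the cycle made a move, return to step 2. Otherwise set $x^{k+1}\leftarrow y$.

The minimizers exist because $B$ tends to $+\infty$ at the boundary of $C$. Each stage is finite because $F_\mu$ is bounded below. Like RFDS, the method accesses $f$ only through line searches along predetermined directions.

**Remark 4.1** *(Starting at a vertex).* From a vertex, add in turn $n$ linearly independent incident edge vectors, each divided by $n+1$. These are $n$ feasible steps along $V$, and they end at an interior point.

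## 5. Convergence analysis

We first show that a cycle without a move bounds all the directional derivatives.

**Lemma 5.1.** *Let $x=x^{k+1}$ be generated by BFDS, and let $\mu=\mu_k$. For every $y\in C$, with $z_i=\sigma_i(y)/\sigma_i(x)$,*

$$f'(x;y-x)\ge\mu\sum_{i=1}^m\Big((z_i-1)-\tfrac12|z_i-1|\Big). \tag{5.1}$$

*In particular, $\mathcal G(x^{k+1})\le2m\mu_k$.*

**Proof.** Take any $c\in\nabla h(x)-\partial g(x)$ and put $\hat c=c+\mu\nabla B(x)$. We have $\|d\|\le\frac12\operatorname{diam}(C)\|d\|_x$ for all $d$, and $-\log(1-\xi)\le\xi+\xi^2$ for $|\xi|\le\frac12$. Together with the descent lemma for $h$ and the convexity of $g$, these give

$$F_\mu(x+d)\le F_\mu(x)+\hat c^Td+(\Gamma+\mu)\|d\|_x^2\qquad\text{whenever }\|d\|_x\le\tfrac12.$$

Suppose that $\|\hat c\|_x^*>\mu/2$, and let $\theta=\mu/(2\sqrt{160m^3})$. By Theorem 4.1 and Lemma 2.1, some $v\in V$ satisfies $\hat c^Tv\le-\theta\|v\|_x$. The step along $v$ of local length $\theta/(2(\Gamma+\mu))\le\frac12$ decreases $F_\mu$ by at least

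$$\frac{\theta^2}{4(\Gamma+\mu)}=\delta(\mu).$$

This is impossible, because the last cycle of the stage searched every direction from $x$ without moving. Hence $\|\hat c\|_x^*\le\mu/2$.

Since $\nabla B(x)^T(y-x)=\sum_i(1-z_i)$, we obtain

$$c^T(y-x)\ge\mu\sum_i(z_i-1)-\frac\mu2\|z-\mathbf 1\|.$$

Bounding the Euclidean norm by the $\ell_1$-norm and minimizing over $c$ gives (5.1). Each summand in (5.1) is at least $-\frac32$, which gives the last assertion. □

Let $\Theta=1+B(x^0)-\min B$. This quantity equals $1$ at the analytic center of $C$. For rational data it is polynomially bounded in the encoding lengths of $C$ and $x^0$.

**Theorem 5.1** *(Rates).* *Let $\varepsilon\in(0,\mu_0]$. For every complete set $V$ and every choice of orders, the following hold with absolute hidden constants.*

*(a) BFDS produces an $\varepsilon$-stationary point within*

$$O\Big(\Theta\mu_0\Big(\frac{m^5\Gamma}{\varepsilon^2}+\frac{m^4}{\varepsilon}\Big)\Big)\ \text{ cycles.}$$

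*(b) If $f$ is convex, it produces an $\varepsilon$-stationary, hence $\varepsilon$-optimal, point within*

$$O\Big(m^3\Theta\Big(1+\frac\Gamma{\mu_0}\Big)+\frac{m^5\Gamma}\varepsilon+m^4\log\frac{4m\mu_0}\varepsilon\Big)\ \text{ cycles.}$$

*For linear $f$ this is $O(m^3\Theta+m^4\log(4m\mu_0/\varepsilon))$.*

**Proof.** Let $K$ be the first stage with $2m\mu_K\le\varepsilon$. Then $\mu_K>\varepsilon/(4m)$ and $K\le\log_2(4m\mu_0/\varepsilon)$. By Lemma 5.1, $x^{K+1}$ is $\varepsilon$-stationary. The number of cycles up to that point is at most the number of moves plus $K+1$.

(a) The nonnegative quantity $f-\bar f+\mu(B-\min B)$ is initially at most $\Theta\mu_0$. It does not increase when $\mu$ is halved. Each move decreases it by at least $\delta(\mu_K)$, because $\delta$ is increasing. So there are at most $\Theta\mu_0/\delta(\mu_K)$ moves, which gives the bound.

(b) Stage $0$ makes at most $\Theta\mu_0/\delta(\mu_0)=2560m^3\Theta(1+\Gamma/\mu_0)$ moves.

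Let $k\ge1$ and $y\in\operatorname{int}C$, and put $z_i=\sigma_i(y)/\sigma_i(x^k)$. Using convexity, (5.1) with $\mu_{k-1}=2\mu_k$, and $\log z_i\le z_i-1$, we get

$$
\begin{aligned}
F_{\mu_k}(y)-F_{\mu_k}(x^k)&\ge\mu_k\sum_i\big(2(z_i-1)-|z_i-1|-\log z_i\big)\\
&\ge\mu_k\sum_i\big((z_i-1)-|z_i-1|\big)\ \ge\ -2m\mu_k.
\end{aligned}
$$

Stage $k$ therefore makes at most $2m\mu_k/\delta(\mu_k)=5120m^4(1+\Gamma/\mu_k)$ moves. Summing over $k\in[K]$ and using $\sum_{k\le K}\mu_k^{-1}\le8m/\varepsilon$ completes the proof. □

A cycle consists of $|V|$ line searches. On the instances of Section 3, started from the same vertex through Remark 4.1 and with $\mu_0$ of polynomial encoding length, BFDS thus reduces the gap by a factor of $2^N$ in polynomially many line searches. It uses exactly the directions on which RFDS stalls.

Finally, BFDS retains the asymptotic guarantee of RFDS. This does not follow from $\mathcal G(x^k)\to0$, because $\mathcal G$ need not be lower semicontinuous when $g$ is nonsmooth. We adapt the argument of [3, Theorem 5.2].

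**Theorem 5.2** *(Subsequence convergence).* *Every accumulation point of the sequence $\{x^k\}_{k\ge0}$ generated by BFDS is a stationary point of (P).*

**Proof.** Let $x^{k_j+1}\to x^*$, and take $v\in V\cap D_{x^*}$. Fix $t>0$ so small that all constraints inactive at $x^*$ are also inactive at $x^*+tv$.

For a constraint active at $x^*$, the slack does not decrease along $v$. For an inactive constraint, the slacks at $x^{k_j+1}$ and at $x^{k_j+1}+tv$ have positive limits. Hence $x^{k_j+1}+tv\in\operatorname{int}C$ for large $j$, and $B(x^{k_j+1}+tv)-B(x^{k_j+1})$ is bounded above.

The last cycle of stage $k_j$ made no move, so

$$f(x^{k_j+1}+tv)-f(x^{k_j+1})>-\delta(\mu_{k_j})-\mu_{k_j}\big(B(x^{k_j+1}+tv)-B(x^{k_j+1})\big).$$

Letting $j\to\infty$ gives $f(x^*+tv)\ge f(x^*)$. Letting $t\to0^+$ then gives $f'(x^*;v)\ge0$.

The function $f'(x^*;\cdot)$ is concave and positively homogeneous. It is therefore nonnegative on the positive span of $V\cap D_{x^*}$, which is $D_{x^*}$. □
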